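# A sharp limit on hashing with winner-take-all tags

Claude

*Autonomous unpublished manuscript*

**The olfactory circuit of the fruit fly hashes an input by computing $m$ sparse binary projections and keeping the $k$ largest. We determine how well this design can perform when a collision means having the same winners, similar inputs are Gaussian vectors with a fixed correlation $r$, and dissimilar inputs are independent. Over all binary wirings with at most $m$ cells and six inputs per cell, and over all $k$, the best hashing exponent exceeds the optimum $(1-r)/(1+r)$ by $\Theta(\log\log m/\log m)$. A single winner attains this order. With arbitrary real weights, the excess is still $\Omega(1/\log m)$. Earlier lower bounds weaken as the number of tags grows, whereas ours depend on the number of neurons. They follow from two dimension-free Gaussian inequalities, one for cones with few facets and one for hyperplane arrangements.**

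A small population of neurons can take on an enormous number of activity patterns. Here, we ask whether that abundance makes it a better hash function.

Dasgupta, Stevens and Navlakha (*1*) proposed that the fly's olfactory circuit performs locality-sensitive hashing (LSH (*2*)). Each of 2000 Kenyon cells adds up about six inputs, and inhibition leaves only the 100 most active cells firing. These winners form the input's tag. Their theorems concern the linear step, and their evidence for the winner-take-all step is experimental.

There is a specific reason to hope for a large gain from that step. Cross-polytope LSH selects one winner among $m$ projections, and its exponent approaches the optimum at the slow rate $\log\log m/\log m$. Andoni et al. (*3*) showed that this is essentially forced by having only $m$ buckets. They concluded that progress requires a good hash function that is much cheaper to evaluate than its buckets are to list. The fly's circuit is a natural candidate, since $m$ cells can produce $\binom mk$ tags. With 5% of cells active, the bound in (*3*) leaves room for an excess as small as order $(\log m)/m$.

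**Our contributions.** We show that this gain does not occur. For exact collisions of winner sets on Gaussian inputs:

1. We prove that every sparse binary circuit has excess $\Omega(\log\log m/\log m)$, whatever its wiring, input dimension and number of winners (Theorem 1).

2. We construct a matching circuit with binary weights, six inputs per cell and a quadratic expansion (Theorem 2).

3. We prove that arbitrary real weights leave an excess of $\Omega(1/\log m)$ (Theorem 3). This follows from an inequality for a single polyhedral cone, whose dependence on the number of facets is optimal (Theorem 4).

All proofs are in the Supplement.

**The relationship between tags, buckets and the hashing exponent.** A *circuit* consists of rows $M_1,\dots,M_m\in\mathbb R^d$, not all equal, and an integer $1\le k<m$. On input $x$, cell $j$ has activity $y_j=\langle M_j,x\rangle$. The *tag* $h(x)$ is the set of the $k$ most active cells, with ties broken by index. This is the binary version of the tag in (*1*). A *bucket* is the set of inputs with a given tag.

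Fix $0<r<1$. Let $X,Y$ be jointly Gaussian vectors, each with the standard Gaussian law $\gamma$, such that $\mathbb E XY^\top=rI$. Let $X'$ be an independent copy of $X$. This is the usual random instance of angular similarity search.

**Definition 1.** *The collision probabilities and the exponent of $h$ are*
$$p_1=\Pr[h(X)=h(Y)],\qquad p_2=\Pr[h(X)=h(X')],\qquad \rho=\frac{\log p_1}{\log p_2}.$$

The standard LSH index for $n$ items uses about $n^\rho$ tables (*2*). Hypercontractivity gives $\rho\ge\rho_0$ for every hash function, and $\rho_0$ can be approached (*3–6*). Here and below,
$$\rho_0=\frac{1-r}{1+r},\qquad \kappa=r(1-r),\qquad \varepsilon_m=\frac{\log\log m}{\log m}.$$
We call $\rho-\rho_0$ the *excess*. Logarithms are natural. The symbols $c,C,m_0$ denote positive absolute constants, which may change between occurrences, while $c_r,C_r$ may depend on $r$.

**Deriving the limit for sparse binary circuits.** Our main bound holds uniformly in $d$ and $k$.

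**Theorem 1.** *Let $m\ge m_0$. Suppose a circuit has at most $m$ cells, its rows have length at most $\log m$, and unequal rows are at distance at least 1. Then*
$$p_1\le p_2^{\,\rho_0+c\kappa\varepsilon_m}.$$

The hypothesis covers every binary matrix with at most $\log^2m$ ones per row. By Jensen's inequality, the conclusion also holds when $p_1$ and $p_2$ are averaged over any distribution on such matrices.

**A matching circuit with six inputs per cell.** Let $q\ge7$ be prime. Index the inputs by $\{0,\dots,5\}\times\mathbb F_q$ and the cells by $\mathbb F_q^2$. Connect cell $(a,b)$ to the six inputs $(t,at+b)$, and keep one winner. The circuit expands $d=6q$ inputs into $m=q^2$ cells.

**Theorem 2.** *For fixed $r$ and $q\to\infty$, this circuit has*
$$\rho\le\rho_0+\Big(\frac r{1+r}+o(1)\Big)\varepsilon_m .$$

There is always a prime between $\sqrt m/2$ and $\sqrt m$ for large $m$. Thus, for fixed $r$, the least excess of a binary circuit with at most $m$ cells and six inputs per cell is $\Theta(\varepsilon_m)$. Equivalently, excess $\delta$ requires $\exp\big(\Theta(\delta^{-1}\log\delta^{-1})\big)$ cells, and this many suffice.

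**Sparse binary vs. arbitrary real weights.** Dense, signed or optimized weights can reduce the excess by at most a factor of order $\log\log m$.

**Theorem 3.** *Every circuit with $m$ cells and real weights satisfies*

*(a)* $\ p_1\le p_2^{\,\rho_0+c\kappa/\log m}$;

*(b)* $\ p_1\le 8m^2\,p_2^{\,\rho_0+c\kappa\varepsilon_m}$, *provided $m\ge m_0$.*

For fixed $r$ and large $m$, part (b) gives excess $\Omega(\varepsilon_m)$ whenever $p_2\le\exp(-\log^2m)$. Part (a) uses only the shape of each bucket. Write $P(K)=\Pr[X\in K,\ Y\in K]$.

**Theorem 4.** *If $K$ is an intersection of $F\ge1$ halfspaces whose boundaries pass through the origin, then*
$$P(K)\le\gamma(K)^{\,1+\rho_0+c\kappa/\log(2F)}.$$
*For fixed $r$ and every large $F$, some such cone of positive measure has $P(K)\ge\gamma(K)^{\,1+\rho_0+C_r/\log F}$.*

The reason behind these results is as follows. A convex bucket can be nearly optimal only if its contents resemble a translated standard Gaussian, in the sense of relative entropy (Lemma 1). A cone with few facets cannot translate a Gaussian far without also deforming it (Lemma 2). In a partition by few hyperplanes, a larger deformation is forced across the cells collectively (Lemma 4).

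**Discussion.** The closest earlier result is the tradeoff of Andoni et al. (*3*). It gives an excess of order $\log\log(1/p_2)/\log(1/p_2)$, refining the first-order bounds of (*4–7*). That excess tends to zero with $p_2$, whereas ours persists however small $p_2$ is. Theorem 2 obtains the known cross-polytope rate with the fly's type of wiring.

Hashing by the largest Gaussian projections was studied by Eshghi and Rajaram (*8*). Later analyses of fly-like circuits address the overlap of tags (*9*) and function approximation (*10*). Senge (*11*) found experimentally that the fly's advantage over real-valued Gaussian projections holds per active cell and disappears at equal arithmetic.

Theorem 4 is related to Nazarov's bound on the Gaussian surface area of polytopes (see *12*), and to the $O(\log F)$ bound on their convex influence (*13*). Those bounds are not normalized by the measure of the set, which for a bucket can be exponentially small. A Euclidean relative is the isoperimetric theorem for polytopes in (*14*). Lemma 2 was suggested by the satisfiability coding lemma (*15*), and its use of a noisy observation comes from stochastic localization (*16*). Lemma 1 adapts the Fisher-information method of (*17*), in the spirit of the improved log-Sobolev inequality for centered measures (*18*).

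Our results are asymptotic and concern exact equality of winner sets. They do not bound methods that rank items by distances between tags, as the experiments in (*1*) do, or that merge different tags into one bucket. For unrestricted real weights and $p_2>\exp(-\log^2m)$, we have not determined whether the factor $\log\log m$ is necessary.

## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. P. Indyk, R. Motwani, *Proc. STOC* (1998).
3. A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt, *Proc. NIPS* (2015), arXiv:1509.02897.
4. R. Motwani, A. Naor, R. Panigrahy, *SIAM J. Discrete Math.* **21**, 930 (2007).
5. M. Dubiner, *IEEE Trans. Inf. Theory* **56**, 4166 (2010).
6. A. Andoni, I. Razenshteyn, *Proc. SoCG* (2016), arXiv:1507.04299.
7. R. O'Donnell, Y. Wu, Y. Zhou, arXiv:0912.0250 (2009).
8. K. Eshghi, S. Rajaram, *Proc. KDD* (2008).
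9. C. H. Papadimitriou, S. S. Vempala, *Proc. ITCS* (2019).
10. S. Dasgupta, C. Tosh, arXiv:2006.03741 (2020).
11. S. Senge, arXiv:2610.09114 (2026).
12. A. Klivans, R. O'Donnell, R. A. Servedio, *Proc. FOCS* (2008).
13. A. De, S. Nadimpalli, R. A. Servedio, arXiv:2311.08575 (2023).
14. K. Ball, K. J. Böröczky, A. Naor, Approximate isoperimetry for convex polytopes, preprint (2025).
15. R. Paturi, P. Pudlák, F. Zane, *Proc. FOCS* (1997).
16. R. Eldan, *Geom. Funct. Anal.* **23**, 532 (2013).
17. E. A. Carlen, D. Cordero-Erausquin, *Geom. Funct. Anal.* **19**, 373 (2009).
18. M. Fathi, E. Indrei, M. Ledoux, *Discrete Contin. Dyn. Syst.* **36**, 6835 (2016).
19. H. J. Brascamp, E. H. Lieb, *J. Funct. Anal.* **22**, 366 (1976).
20. G. Hargé, *Probab. Theory Relat. Fields* **130**, 415 (2004).
21. H. S. Witsenhausen, *SIAM J. Appl. Math.* **28**, 100 (1975).
22. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
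23. B. Maurey, *Geom. Funct. Anal.* **1**, 188 (1991).
24. R. E. Barlow, F. Proschan, *Mathematical Theory of Reliability* (Wiley, 1965).

## Supplement

### S1. Notation and quoted facts

We discard null sets throughout. Let $\bar\Phi$ be the standard normal tail probability, and let $G$ be a standard Gaussian vector independent of everything else. For a random vector $Z$, let $D(Z)$ be its relative entropy with respect to $\gamma$, and put
$$\bar D(Z)=D(Z-\mathbb EZ)=D(Z)-\tfrac12|\mathbb EZ|^2 .$$
If $Z\in A$ almost surely, then $D(Z)\ge\log(1/\gamma(A))$, with equality for $\gamma$ conditioned on $A$.

We use the chain rule and data processing for relative entropy, the maximum-entropy properties of Gaussian and exponential laws, and the Gibbs inequality $\mathbb Ef(Z)\le D(Z)+\log\int e^f d\gamma$. We also quote six facts.

- **F1** (*19*). Under $N(z,\sigma^2I)$ conditioned on a convex set, $\operatorname{Var}f\le\sigma^2\operatorname{Lip}(f)^2$.
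- **F2** (*20*). If $Z$ has a log-concave density with respect to $\gamma$, then $\mathbb Ef(Z-\mathbb EZ)\le\mathbb Ef(G)$ for every convex $f$.
- **F3** (*21*). If the pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, the maximal correlation between $(X_1,X_2)$ and $(Y_1,Y_2)$ is the larger of the two pairs' maximal correlations.
- **F4** (*22*). Suppose $D(Z)<\infty$. Let $Z_t=e^{-t}Z+\sqrt{1-e^{-2t}}\,G$ have density $f_t$ with respect to $\gamma$. Then $D(Z)=\int_0^\infty\mathbb E|\nabla\log f_t(Z_t)|^2dt$. We call $\nabla\log f_t(Z_t)$ the *score*.
- **F5** (*23*). For closed $Q$, $\int e^{\operatorname{dist}(x,Q)^2/4}d\gamma(x)\le1/\gamma(Q)$.
- **F6** (*24*). A nonnegative log-concave random variable has standard deviation at most its mean.

Define the *weight* of a set by
$$w(A)=\max_{v\in\mathbb R^d}\ e^{-2|v|^2}\Big(\int_Ae^{\langle v,x\rangle}d\gamma(x)\Big)^2 .$$
The expression is at most $e^{-|v|^2}$, so the maximum is attained and $w(\mathbb R^d)=1$. Cauchy–Schwarz gives $w(A)\le\gamma(A)$. For any $Z$ supported on $A$, the Gibbs inequality with $v=\mathbb EZ/2$ gives
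$$\log(1/w(A))\le D(Z)+\bar D(Z).\tag{1}$$
If $v$ is a maximizer and $Z$ has law proportional to $1_Ae^{\langle v,x\rangle}d\gamma$, then differentiating in $v$ gives $\mathbb EZ=2v$, and (1) is an equality.

### S2. Deformation reduces the collision probability

Write $X=AW$ and $Y=BW$, where $W$ is standard Gaussian in $\mathbb R^{2d}$ and
$$A=\Big(\sqrt{\tfrac{1+r}2}\,I,\ \sqrt{\tfrac{1-r}2}\,I\Big),\qquad B=\Big(\sqrt{\tfrac{1+r}2}\,I,\ -\sqrt{\tfrac{1-r}2}\,I\Big).$$
Then $AA^\top=BB^\top=I$ and $AB^\top=rI$.

**Lemma 1.** *Let $K$ be convex with positive measure. Condition $W$ on $X,Y\in K$, so that $D(W)=\log(1/P(K))$. Then*
$$2D(X)\le(1+r)D(W)-\kappa\bar D(W).\tag{2}$$
*Consequently,*
$$P(K)^{1+r}\le\gamma(K)^{2-\kappa}\,w(K)^\kappa .\tag{3}$$

*Proof.* We first show that the conditioned pair has maximal correlation at most $r$. Given $X=x$, the law of $Y$ is $N(rx,(1-r^2)I)$ conditioned on $K$. Put $Tf(x)=\mathbb E[f(Y)\mid X=x]$. For a unit vector $u$,
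$$\partial_uTf(x)=\frac r{1-r^2}\operatorname{Cov}\big(f(Y),\langle u,Y\rangle\mid X=x\big).$$
By F1 and Cauchy–Schwarz, $\operatorname{Lip}(Tf)\le r\operatorname{Lip}(f)$.

The pair is exchangeable, so $T$ is self-adjoint on $L^2$ of the law of $X$. If $f$ is Lipschitz with mean zero and norm one, the spectral theorem and Jensen's inequality give
$$\|Tf\|^{2n}\le\|T^nf\|^2\le r^{2n}\operatorname{Lip}(f)^2\,\mathbb E|X-\mathbb EX|^2 .$$
Letting $n\to\infty$ gives $\|Tf\|\le r$. Lipschitz functions are dense, which proves the claim.

Now let $W_t=e^{-t}(W-\mathbb EW)+\sqrt{1-e^{-2t}}\,G$, with score $s$. The scores of $AW_t$ and $BW_t$ are
$$s_1=\mathbb E[As\mid AW_t],\qquad s_2=\mathbb E[Bs\mid BW_t].$$
Both have mean zero, since $\mathbb Es=\mathbb EW_t=0$. By the claim, applied to $K$ and to $\mathbb R^d$, and by F3, the pair $(AW_t,BW_t)$ has maximal correlation at most $r$. With $\mathcal I=\mathbb E|s_1|^2+\mathbb E|s_2|^2$, this gives $2\mathbb E\langle s_1,s_2\rangle\le r\mathcal I$. Therefore
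$$\mathcal I=\mathbb E\langle s,A^\top s_1+B^\top s_2\rangle\le(\mathbb E|s|^2)^{1/2}\big((1+r^2)\mathcal I\big)^{1/2}.$$
So $\mathcal I\le(1+r^2)\mathbb E|s|^2$, and F4 yields $2\bar D(X)\le(1+r^2)\bar D(W)$.

By symmetry, the last $d$ coordinates of $\mathbb EW$ vanish. Hence $|\mathbb EX|^2=(1+r)(D(W)-\bar D(W))$. Adding this to the previous inequality proves (2).

Finally, $\bar D(W)\ge\bar D(X)$ by data processing. Thus
$$(1+r)D(W)\ge(2-\kappa)D(X)+\kappa\big(D(X)+\bar D(X)\big),$$
and (1) gives (3). ∎

### S3. Cones with few facets deform the Gaussian

**Lemma 2.** *Let $u_1,\dots,u_F$ be unit vectors, $F\ge1$, and suppose $K=\{z\in\mathbb R^n:\langle u_j,z\rangle\ge0\text{ for all }j\}$ has positive measure. If $Z$ has law $\gamma$ conditioned on $K$, then*
$$D(Z)\le C\log(2F)\,\bar D(Z).$$

*Proof.* Put $b=\mathbb EZ$ and $\bar D=\bar D(Z)$. It suffices to prove $|b|^2\le C\log(2F)\bar D$.

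We first note that $\bar D\ge1/5$. Among sets of measure $\gamma(K)\le1/2$, a halfspace maximizes the length of the conditional mean, and so minimizes $\bar D$. The mean of such a halfspace is within $\sqrt{2/\pi}<0.8$ of its boundary. Hence $\bar D\ge-\log\bar\Phi(-0.8)>1/5$.

*Step 1: a noisy observation.* Set
$$\beta=\sqrt{2\log(2F)},\qquad \sigma=\frac1{8\beta},\qquad a=\sqrt{1-\sigma^2}>0.9,\qquad U=a(Z-b)+\sigma G .$$
Given $U$, the law of $Z$ is $N(aU+a^2b,\sigma^2I)$ conditioned on $K$. Let $\hat Z$ and $\Sigma$ be its mean and covariance. The divergence theorem gives
$$V:=\frac{\hat Z-aU-a^2b}{\sigma^2}=\sum_j\lambda_ju_j,\qquad\lambda_j\ge0,\tag{4}$$
where the coefficients are the integrals of the conditional density over the facets.

Since $K$ is a cone, $\mathbb E|Z|^2=n$. It follows that $\mathbb E\langle\hat Z,U\rangle=a(n-|b|^2)$ and $\mathbb E|U|^2=n-a^2|b|^2$. Substitution gives
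$$\mathbb EV=b,\qquad\mathbb E\langle V,U\rangle=-a|b|^2,\qquad\mathbb E\langle V,\hat Z\rangle=\sigma^2\mathbb E|V|^2 .\tag{5}$$

Let $\Delta$ be the relative entropy of the conditional law of $Z$ with respect to $N(aU+b,\sigma^2I)$. The chain rule gives $\bar D=D(U)+\mathbb E\Delta$. The means of these two laws differ by $\sigma^2(V-b)$, so $\Delta\ge\sigma^2|V-b|^2/2$. Therefore
$$\mathbb E|V|^2\le|b|^2+2\bar D/\sigma^2 .\tag{6}$$

*Step 2: few directions are narrow.* For $J\subseteq\{1,\dots,F\}$, let $E_J=\operatorname{span}\{u_j:j\in J\}$, and let $\Pi_J$ be the projection onto $E_J^\perp$. Starting from $J=\emptyset$, repeatedly add the least $j$ with $\sigma|\Pi_Ju_j|>2(u_j^\top\Sigma u_j)^{1/2}$. The chosen vectors are linearly independent, so the process stops at a set $J=J(U)$. By F6,
$$\sigma|\Pi_Ju_j|\le2\langle u_j,\hat Z\rangle\quad\text{for every }j.\tag{7}$$

Let $R$ be the matrix whose columns are the chosen vectors. Hadamard's inequality and the Gram–Schmidt formula give
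$$\det(R^\top\Sigma R)\le\prod_{j\in J}u_j^\top\Sigma u_j\le(\sigma^2/4)^{|J|}\det(R^\top R).$$
Thus the compression $\Sigma'$ of $\Sigma/\sigma^2$ to $E_J$ has determinant at most $4^{-|J|}$. Projecting onto $E_J$ and using Gaussian maximum entropy, we get
$$\Delta\ge\tfrac12\big(\operatorname{tr}\Sigma'-|J|-\log\det\Sigma'\big)\ge\tfrac12(\log4-1)|J|\ge|J|/6 .$$
Hence $\mathbb E|J(U)|\le6\bar D$.

*Step 3: the other directions are typical.* For each fixed $J$, define
$$Q_J=\{y\in E_J^\perp:\ -\langle u_j,y\rangle\le\beta|\Pi_Ju_j|\text{ for all }j\}.$$
Its Gaussian measure within $E_J^\perp$ is at least $1-Fe^{-\beta^2/2}=1/2$. Applying F5 in $E_J^\perp$ and integrating directly over $E_J$ gives $\int e^{\operatorname{dist}(y,Q_J)^2/4}d\gamma\le2^{1+|J|/2}$. Consequently,
$$\Psi(y)=\sum_J(4F)^{-|J|}e^{\operatorname{dist}(y,Q_J)^2/4}$$
satisfies $\int\Psi\,d\gamma\le2(1+\sqrt2/(4F))^F<3$.

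Write $U=U_0+U_1$, where $U_0$ is the nearest point of $Q_{J(U)}$. The Gibbs inequality for $\log\Psi$ gives
$$\tfrac14\mathbb E|U_1|^2\le D(U)+\log3+\log(4F)\,\mathbb E|J(U)|\le C\beta^2\bar D .\tag{8}$$

*Step 4: combining the estimates.* By (4) and (7), $-\langle V,U_0\rangle\le(2\beta/\sigma)\langle V,\hat Z\rangle$. Also, $-\langle V,U_1\rangle\le|V|^2/4+|U_1|^2$. Now (5), (6) and (8) give
$$a|b|^2\le\big(2\beta\sigma+\tfrac14\big)\mathbb E|V|^2+\mathbb E|U_1|^2\le\tfrac12|b|^2+C\beta^2\bar D .$$
Since $a>0.9$, the lemma follows. ∎

*Proof of the upper bound in Theorem 4.* We may assume $\gamma(K)>0$. The event $X,Y\in K$ is a cone in $\mathbb R^{2d}$ defined by $2F$ halfspaces. Lemma 2 gives $\bar D(W)\ge cD(W)/\log(2F)$. By (2),
$$2\log\frac1{\gamma(K)}\le\Big(1+r-\frac{c\kappa}{\log(2F)}\Big)\log\frac1{P(K)} .$$
The bound follows because $2/(1+r)=1+\rho_0$. ∎

*Proof of Theorem 3(a).* Up to a null set, a bucket of positive measure with tag $S$ is the cone
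$$K_S=\{x:\langle M_i-M_j,x\rangle\ge0\text{ for }i\in S,\ j\notin S\}.$$
It has between 1 and $m^2/4$ nontrivial constraints. Put $\alpha=\rho_0+c\kappa/\log m$, with $c$ small enough that $\alpha\le1$. Theorem 4 and Jensen's inequality give
$$p_1\le\sum_S\gamma(K_S)\,\gamma(K_S)^\alpha\le\Big(\sum_S\gamma(K_S)^2\Big)^\alpha=p_2^\alpha .\qquad∎$$

### S4. An inequality for hyperplane arrangements

For $q=\bar\Phi(\tau)\in(0,1)$, define $\psi(q)=\sup_{t\ge0}e^{-t^2}\bar\Phi(\tau-t)^2$.

**Lemma 3.** *(a) Let the probability measure $\nu$ have mean $b$ and a log-concave density with respect to $\gamma$. If $\nu(A)=q$, then for every $u$,*
$$\int_Ae^{\langle u,x-b\rangle}d\nu\le e^{|u|^2}\sqrt{\psi(q)} .$$
*In particular, $w(A)\le\psi(\gamma(A))$.*

*(b) Always $\psi(q)\le q$. There is an absolute $c_0\in(0,1]$ such that $\psi(q)\le q\,(\log(e/q))^{-c_0}$ for $q\le1/2$.*

*Proof.* (a) The case $u=0$ follows from $\psi(q)\ge q^2$. Otherwise put $t=|u|$. The integral is at most
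$$qe^{t\tau}+\int\big(e^{\langle u,x-b\rangle}-e^{t\tau}\big)_+\,d\nu .$$
By F2, this is at most its value for the standard Gaussian, which is $e^{t^2/2}\bar\Phi(\tau-t)\le e^{t^2}\sqrt{\psi(q)}$.

(b) Cauchy–Schwarz, applied to $\int_\tau^\infty e^{tx}d\gamma$, gives
$$e^{-t^2}\bar\Phi(\tau-t)^2\le\min\{q\,\bar\Phi(\tau-2t),\ e^{-t^2}\}.$$
So $\psi(q)\le q$, and $\psi(q)/q$ is bounded away from 1 when $\tau$ is bounded.

For $\tau\ge1$ and $t\le3\tau/4$, the left side is at most $C\tau^{-2}e^{-t^2-(\tau-t)^2}\le C\tau^{-2}e^{-\tau^2/2}$. For $t>3\tau/4$, it is at most $e^{-9\tau^2/16}$, which obeys the same bound. Thus $\psi(q)\le Cq/\tau$. Since $\tau^2$ is comparable to $\log(e/q)$ for $\tau\ge1$, the two estimates prove (b). ∎

We record a consequence. There is an absolute $c_1>0$ such that, for each fixed $B\ge2$ and all large $m$,
$$\psi(q)^{1-\zeta}\le(1-c_1)q\qquad\text{if }\ m^{-B}\le q\le\tfrac12\ \text{ and }\ 0\le\zeta\le\frac{c_0\varepsilon_m}{8B}.\tag{9}$$
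Indeed, $\ell=\log(e/q)$ lies in $[1+\log2,\,1+B\log m]$, where $(\log\ell)/\ell\ge\varepsilon_m/(2B)$. Hence $\psi(q)^{1-\zeta}\le qe^{\zeta\ell}\ell^{-c_0/2}\le q\ell^{-c_0/4}$.

From now on, $\eta=c_0\varepsilon_m/16$ and $\theta=1-\eta$.

**Lemma 4.** *For $m\ge m_0$, the regions of any arrangement of at most $2m$ affine hyperplanes satisfy $\sum_Kw(K)^{\theta}\le8$.*

*Proof.* For $q\le1/2$,
$$\psi(q)^\theta+\psi(1-q)^\theta\le1+1/m.\tag{10}$$
If $q<m^{-2}$, this follows from $\psi(q)\le q$ and $\theta\ge1/2$. Otherwise, use (9) with $B=2$, the bound $(1-q)^\theta\le1-\theta q$, and $\eta\le c_1$.

Suppose a hyperplane splits a convex set $K$ into $K_0,K_1$, both of positive measure. Let $v_i$ attain $w(K_i)$, and let $\pi_i$ be probabilities proportional to $w(K_i)^\theta$. Put
$$v=\pi_0v_0+\pi_1v_1,\qquad I_v=\int_Ke^{\langle v,x\rangle}d\gamma,\qquad d\nu=I_v^{-1}1_Ke^{\langle v,x\rangle}d\gamma .$$
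Let $b$ be the mean of $\nu$, and let $q_i=\nu(K_i)$. Lemma 3(a) gives
$$\sqrt{w(K_i)}\le I_v\exp\big(-|v_i|^2+|v_i-v|^2+\langle v_i-v,b\rangle\big)\sqrt{\psi(q_i)} .$$
The $\pi$-average of the exponent is $-|v|^2$, and $I_ve^{-|v|^2}\le\sqrt{w(K)}$. Hence
$$\sum_i\pi_i\log w(K_i)\le\log w(K)+\sum_i\pi_i\log\psi(q_i).$$
By the choice of $\pi$ and Jensen's inequality,
$$\log\sum_iw(K_i)^\theta=\sum_i\pi_i\log\frac{w(K_i)^\theta}{\pi_i}\le\theta\log w(K)+\log\sum_i\psi(q_i)^\theta .$$
By (10), inserting one hyperplane multiplies the sum over all regions by at most $1+1/m$. The sum starts at 1, and $(1+1/m)^{2m}<8$. ∎

**Lemma 5.** *Suppose disjoint sets $K_i$ and numbers $\omega_i>0$ satisfy $P(K_i)^{1+r}\le\gamma(K_i)^{2-\lambda}\omega_i^\lambda$ and $\sum_i\omega_i^{1-\zeta}\le\Lambda$. If $0<\lambda\le r$, $0\le\zeta\le1/3$ and $\Lambda\ge1$, then*
$$\sum_iP(K_i)\le\Lambda\Big(\sum_i\gamma(K_i)^2\Big)^{\rho_0+\lambda\zeta/2}.$$

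*Proof.* Put
$$\delta=\frac\lambda{(1+r)(1-\zeta)},\qquad\alpha=\rho_0+\zeta\delta,\qquad\beta=1-\alpha-\delta=\frac{2r-\lambda\frac{1+\zeta}{1-\zeta}}{1+r}\ge0 .$$
The hypothesis reads $P(K_i)\le(\gamma(K_i)^2)^\alpha\,\gamma(K_i)^\beta\,(\omega_i^{1-\zeta})^\delta$. Apply Hölder's inequality, and use $\sum_i\gamma(K_i)\le1$ and $\delta\ge\lambda/2$. ∎

### S5. From arrangements to winner-take-all

The threshold separating winners from losers depends on the input, so buckets are not regions of a single arrangement. We give two ways around this.

*Proof of Theorem 3(b).* Split $K_S$ into pieces $K_{S,i}$ according to which cell $i$ has rank $k$. For fixed $i$, the pieces of positive measure are distinct regions of the arrangement $\{(M_j-M_i)^\perp:M_j\ne M_i\}$. Also, $\sum_S\gamma(K_{S,i})^2\le p_2$. By (3) and Lemmas 4 and 5,
$$\sum_SP(K_{S,i})\le8\,p_2^{\,\rho_0+\kappa\eta/2}.$$
The function $\sqrt{P(\cdot)}$ is subadditive, because $\sqrt{P(A)}$ is the $L^2(\gamma)$ norm of $x\mapsto\Pr[\sqrt r\,x+\sqrt{1-r}\,G\in A]$. Therefore $P(K_S)\le m\sum_iP(K_{S,i})$. Summing over $S$ proves the claim. ∎

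*Proof of Theorem 1.* We remove the factor $8m^2$ by choosing numerical thresholds at random. Let $L=\log m$, $B=1000/c_0$ and $\zeta=c_0\varepsilon_m/(8B)$, so that $\zeta\le\eta/2$. For a bucket $K=K_S$, write
$$\mu=\gamma(K)\le\tfrac12,\qquad w=w(K),\qquad\omega=w^5/\mu^4\le w,\qquad H=\log(1/\omega).$$
Inequality (3) becomes $P(K)^{1+r}\le\mu^{2-\kappa/5}\omega^{\kappa/5}$. By Lemma 5, it suffices to prove
$$\sum_{\text{buckets}}\omega^{1-\zeta}\le1.\tag{11}$$

If $H<BL$, then $\mu\ge m^{-B}$ and $\omega\le\psi(\mu)$. By (9), these buckets contribute at most $1-c_1$ in total. Now consider a bucket with $H\ge BL$.

*Step 1: a gap between winners and losers.* Let $v$ attain $w(K)$, and let $Z$ have law proportional to $1_Ke^{\langle v,x\rangle}d\gamma$. Its mean is $b=2v\in K$. Equality in (1) gives
$$\bar D(Z)\le\log(\mu/w),\qquad|b|^2\le2H .$$

Take $i\in S$ and $j\notin S$ with $M_i\ne M_j$, and let $u$ be the unit vector along $M_i-M_j$. The variable $\langle u,Z\rangle$ is nonnegative, so its differential entropy is at most $\log(e\langle u,b\rangle)$. Hence $\bar D(Z)\ge\frac12\log(2\pi)-\log(e\langle u,b\rangle)$. Since $|M_i-M_j|\ge1$, we obtain
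$$\langle M_i-M_j,b\rangle\ge\frac w{2\mu}.$$

Put $\xi=1/(1+2H)$. We have $K+\xi b\subseteq K$, so a change of variables and Jensen's inequality give
$$\Pr[Z\in K+\xi b]=\mathbb E\,e^{\xi\langle v-Z,b\rangle-\xi^2|b|^2/2}\ge e^{-(\xi+\xi^2)|b|^2/2}\ge e^{-1}.$$
On this event, every pair $i,j$ as above has $\langle M_i-M_j,Z\rangle\ge g$, where $g=\xi w/(2\mu)\le1$.

By F2, the centered one-dimensional projections of $Z$ obey the Gaussian Chernoff bound. Thus, with probability at least $0.9$,
$$\max_j|\langle M_j,Z\rangle|\le L\big(\sqrt{2H}+\sqrt{2\log(20m)}\big)\le H^2 .$$
Both events hold together with probability at least $1/4$.

*Step 2: random thresholds.* Since $K$ has positive measure, $S$ splits at most one class of identical rows. Let $S^-$ and $S^+$ be $S$ with that class removed and added, respectively. If no class is split, put $S^-=S^+=S$. The pair $(S^-,S^+)$ determines $S$ through the tie-breaking rule. Define
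$$K(t,t')=\big\{x:\ \{j:y_j>t\}=S^-,\ \ \{j:y_j>t'\}=S^+\big\}.$$
For fixed $t,t'$, those sets $K(t,t')$ that have positive measure are distinct regions of one arrangement of at most $2m$ hyperplanes.

Choose $t,t'$ independently from the standard Cauchy law. When both events of Step 1 hold, the activities in $S^-$ exceed those outside it by at least $g$, and the same holds for $S^+$. Each threshold therefore has an interval of suitable values of length $g$ inside $[-H^2-1,H^2+1]$. This remains true if $S^-$ or the complement of $S^+$ is empty. It follows that
$$\mathbb E_{t,t'}\Pr[Z\in K(t,t')]\ge c\,(g/H^4)^2\ge c\,(w/\mu)^2H^{-10}.$$

Using $v$ in the definition of the weight gives $w(K(t,t'))\ge w\Pr[Z\in K(t,t')]^2$. Since $2\theta\ge1$, Jensen's inequality yields
$$\mathbb E_{t,t'}\,w(K(t,t'))^\theta\ge(c\,\omega H^{-20})^\theta\ge c\,\omega^\theta H^{-20}.$$
Summing over buckets and applying Lemma 4, we get
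$$\sum_{H\ge BL}\omega^\theta H^{-20}\le C .$$

*Step 3: summation.* For large $m$ and all $H\ge BL$, we have $\eta H/2\ge21\log H$. To see this, note that the left side equals $31.25\log L$ at $H=BL$, and that $H/\log H$ is increasing. Hence
$$\sum_{H\ge BL}\omega^{1-\zeta}\le\sum_{H\ge BL}\omega^\theta e^{-\eta H/2}\le\sum_{H\ge BL}\omega^\theta H^{-21}\le C/L\le c_1 .$$
This proves (11), and Lemma 5 gives $p_1\le p_2^{\,\rho_0+\kappa\zeta/10}$. ∎

### S6. The two constructions

For standard normal variables $g,g'$ with correlation $r$, and $\tau\ge1$, bounding their joint density from below gives
$$\Pr\big[g,g'\in[\tau,\tau+1/\tau]\big]\ge c_r\,\tau^{-2}e^{-\tau^2/(1+r)}.\tag{12}$$

*Proof of Theorem 2.* The input permutations $(t,u)\mapsto(t,u+a't+b')$ act transitively on the cells, so $p_2=1/m$. Two cells share at most one input, and each cell shares an input with $6(q-1)$ others.

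Divide all activities by $\sqrt6$, and choose $\tau$ with $\bar\Phi(\tau)=1/(8m)$. Then $\tau^2\sim2\log m$ and $e^{-\tau^2/2}\ge c\tau/m$. Fix a cell, and condition on its activities for $X$ and $Y$ both lying in $[\tau,\tau+1/\tau]$.

Cells sharing no input with it are unaffected by this conditioning. The probability that any of them reaches $\tau$, on either $X$ or $Y$, is at most $1/4$.

For a cell sharing one input, each activity equals one sixth of the fixed cell's activity plus a $N(0,35/36)$ variable independent of the conditioning. It reaches $\tau$ with probability at most $e^{-(5\tau-1)^2/70}=m^{-5/7+o(1)}$. There are fewer than $12\sqrt m$ such events.

The fixed cell therefore wins on both inputs with conditional probability at least $3/4-o(1)$. Summing (12) over the cells gives
$$p_1\ge c_r\,m\,\tau^{-2}(\tau/m)^{2/(1+r)}\ge c_r\,m^{-\rho_0}(\log m)^{-r/(1+r)} .$$
Taking logarithms proves the theorem. ∎

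*Proof of sharpness in Theorem 4.* Let $L=\log F$, and choose $\tau$ with $\bar\Phi(\tau)=L/F$, so that $\tau^2\sim2L$. Take
$$K=\{x\in\mathbb R^{F+1}:\ x_j\le x_0/\sqrt L\ \text{ for }1\le j\le F\}.$$
Then $\gamma(K)\le\mathbb E\exp(-F\bar\Phi(x_0/\sqrt L))$, where $x_0$ is standard normal.

Write $x_0=\sqrt L(\tau-u)$. For $0\le u\le\tau$, the density of $x_0$ is at most $e^{-L\tau^2/2+L\tau u}$, while
$$F\bar\Phi(\tau-u)\ge Le^{\tau u-u^2/2}\ge Le^{\tau u/2}\ge L\tau u .$$
This range contributes at most $\sqrt L\,\tau e^{-L\tau^2/2}$. The ranges $u<0$ and $u>\tau$ contribute at most $e^{-L\tau^2/2}$ and $e^{-F/2}$, respectively. Thus
$$\log(1/\gamma(K))\ge L\tau^2/2-O(\log L).$$

Both $X$ and $Y$ lie in $K$ if $X_0,Y_0\ge\sqrt L\,\tau$ and all their other coordinates are at most $\tau$. These two events are independent, and the second has probability at least $(1-2L/F)^F=e^{-O(L)}$. By (12),
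$$\log(1/P(K))\le L\tau^2/(1+r)+O_r(L).$$
Dividing the two estimates gives $\log P(K)/\log\gamma(K)\le1+\rho_0+C_r/L$. ∎
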